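\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Lady in the Lake Scenario with $n$ Men:\\ Exact Critical Speed for $n=2$ and All $n\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swimmer, $L$, in a circular lake wishes to land as far as possible from $n$ cooperating opponents who run along the shore.
Her speed is $\mu$ times theirs.
The case $n=1$ is the classical Lady in the Lake scenario.
This paper shows that, for $n=2$ and every $n\ge4$, $L$ can escape from every initial state if and only if $\mu>\frac{\sin\beta}{\beta}$, where $\beta=\frac{\pi}{2n-2}$.
Thus $n$ cooperating runners are exactly as effective as $2n-2$ runners who each guard a fixed arc.
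The terminal separation that $L$ can force against optimally placed runners is also obtained exactly, for $n\ge5$ when $\mu\le1$, and for $n=2$ and $n\ge16$ at every speed ratio.
$L$'s strategy is to line up with one runner and then swim along an inscribed polygonal path.
The runners' strategy is to guard sectors which rotate at a rate determined by her motion.
The same method gives the leading term of the separation, as $n\to\infty$, for a faster swimmer in any lake bounded by a smooth simple closed curve.
For $n=3$ the condition above is proved to be sufficient for escape; its necessity remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The scenario studied here has a Lady, $L$, who swims in a circular lake, and $n$ Men, $M_1,\dots,M_n$, who run along its shore and cannot enter the water.
The ratio of her speed to theirs is $\mu$.
She wants her angular separation from the nearest Man to be as large as possible when she lands, and the Men, acting as a team, want it to be as small as possible.
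She escapes if this separation is positive.

The puzzle with one Man was popularized by Gardner~\cite{gardner}, and it is traced back to Guy in~\cite{abel}.
It was solved as a differential game in~\cite{breakwell,basar}; the critical speed ratio is approximately $0.21723$.
Von Moll and Pachter~\cite{vonmoll} supplemented that solution with min-max time strategies for reaching the point from which $L$ makes her final run.
Abel et al.~\cite{abel} gave a rigorous model for general domains and found exact critical speeds for one pursuer in several shapes.
For several pursuers they gave approximation algorithms, hardness results, and a partial analysis of equal speeds.

Other work on teams changes the game or restricts the players.
In~\cite{yan} the defenders orbit the circle in an evenly spaced formation.
Mora et al.~\cite{mora} study a faster evader with a fixed heading against one or two orbiting pursuers with a capture radius, as groundwork for a version with general controls and many pursuers.
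In perimeter defense~\cite{shishika,circular} the mobile agent approaches from the outside.
The closest work is that of Otte and Gro\ss~\cite{otte}, who consider slower defenders on the rim of a cylinder, with the attacker starting at the rim, and compute the largest circumference that can be defended.
In their solution one defender moves with the attacker while the rest move the opposite way.
The same pattern underlies the count in Section~\ref{sec:lady}.
A lake, however, offers shortcuts which a cylinder does not.
$L$ can cut across chords, abandon a run at any depth, and change her angular position arbitrarily quickly near the center.

This leaves the basic questions about the unrestricted game:
\begin{enumerate}
\item How fast must $L$ be to escape from $n$ Men? Equivalently, how many Men are needed to contain her?
\item When she can escape, what separation can she guarantee?
\end{enumerate}
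This paper answers the first question for $n=2$ and all $n\ge4$.
The critical speed ratio is
\begin{equation}
\label{eq:mun}
\mu_n=\frac{2n-2}{\pi}\,\sin\frac{\pi}{2n-2}.
\end{equation}
The second question is answered, for optimally placed Men, when $n\ge5$ and $\mu\le1$, and for all $\mu$ when $n=2$ or $n\ge16$.
For $\mu\ge\mu_n$ the separation is then
\begin{equation*}
\gamma-\frac{\sin\gamma}{\mu},\qquad\text{where}\qquad n\gamma+(n-2)\frac{\sin\gamma}{\mu}=\pi,\quad 0<\gamma\le\frac{\pi}{n}.
\end{equation*}
In the remaining cases it is proved that $L$ can come arbitrarily close to this separation, but not that the Men can hold her to it.
In particular, the critical speed for three Men is only bracketed.

The usual method of integrating characteristics backward is poorly suited to this game, whose state dimension grows with $n$.
Instead, a strategy is constructed for each side and the two guarantees are shown to agree.
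The main step reduces the Men's problem to one inequality about single paths from shore to shore.
That reduction uses the envelopes from McShane's Lipschitz extension theorem~\cite{mcshane}.
The inequality is then proved by the classical device of calibration, that is, by bounding an integrand below by a total derivative.

The paper is organized as follows.
Section~\ref{sec:scenario} formulates the game.
Section~\ref{sec:main} gives $L$'s strategy, the Men's strategy, and the resulting solution.
Section~\ref{sec:general} applies the method to lakes of other shapes, and Section~\ref{sec:conclusion} concludes.
All angles are measured in the non-rotating frame.

\section{The Lady in the Lake Scenario with $n$ Men}
\label{sec:scenario}

Let $n\ge2$.
Scale space and time so that $L$ has unit speed and the Men have unit angular speed.
The lake then has radius $R=1/\mu$, and its shore is $\Gamma(\sigma)=R(\cos\sigma,\sin\sigma)$, $\sigma\in\mathbb{R}$.
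Let $L$ have position $x$, with polar coordinates $(r,\theta)$, and let $M_i$ be at $\Gamma(\theta_i)$.
The motions are Lipschitz, with
\begin{equation}
\label{eq:dynamics}
|\dot x|^2=\dot r^2+r^2\dot\theta^2\le1,\qquad |\dot\theta_i|\le1,\qquad r(0)<R .
\end{equation}
The Men may pass one another.
The game ends at the first time, $t_f$, at which $r=R$.
The payoff, which $L$ maximizes, is
\begin{equation*}
J=\min_{1\le i\le n}\ \min_{k\in\mathbb{Z}}\ |\theta(t_f)-\theta_i(t_f)-2\pi k|,
\end{equation*}
and $J=0$ if she never lands.
A \emph{path} means any $1$-Lipschitz curve in the closed lake.

A strategy for the Men gives their positions at each time $t$ as a function of $L$'s motion on $[0,t]$.
A strategy for $L$ observes the Men at a discrete sequence of times and commits to a path between observations.
Any two such strategies produce a unique play.
We say that $L$ \emph{guarantees} $d$ if she has a strategy giving $J\ge d$ against all motions of the Men.
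The Men \emph{guarantee} $d$ if they have a strategy giving $J\le d$ against all motions of $L$.
The game has \emph{Value} $V$ at an initial state if the Men guarantee $V$ and $L$ guarantees $V-\varepsilon$ for every $\varepsilon>0$.
The Men's instantaneous information is inessential, since running their strategy with a delay $\varepsilon$ increases $J$ by at most $\varepsilon$.

The solution is expressed in terms of the unique $\gamma\in(0,\pi/n]$ satisfying
\begin{equation}
\label{eq:gamma}
n\gamma+(n-2)R\sin\gamma=\pi,
\end{equation}
and the quantities
\begin{equation*}
s=\sin\gamma,\qquad c=\cos\gamma,\qquad h=Rs,\qquad \delta=\gamma-h .
\end{equation*}
By swimming a chord that subtends the angle $2\gamma$, which takes time $2h$, $L$ gains $2\delta$ on a Man who follows her.
Equation~\eqref{eq:gamma} can be written in either of the forms
\begin{equation}
\label{eq:identities}
(n-1)(\gamma+h)+\delta=\pi,\qquad n(\gamma+h)=\pi+2h .
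\end{equation}

\begin{lemma}
\label{lem:parameters}
The sign of $\delta$ is the sign of $\mu-\mu_n$.
If $\delta\ge0$, then $Rc<1$.
\end{lemma}
\begin{proof}
For $n=2$ we have $\gamma=\pi/2$, $\delta=\pi/2-1/\mu$, and $\mu_2=2/\pi$.
For $n\ge3$, $\gamma$ increases strictly with $\mu$ and equals $\pi/(2n-2)$ at $\mu=\mu_n$, while $(n-2)\delta=(2n-2)\gamma-\pi$.
Lastly, $\delta\ge0$ gives $Rc=h\cot\gamma\le\gamma\cot\gamma<1$.
\end{proof}

\section{Max-Min Terminal Separation}
\label{sec:main}

\subsection{The Lady's Strategy}
\label{sec:lady}

Against one Man, $L$ uses her angular speed advantage near the center to get opposite him.
Against several, she uses it to line up with one of them, at a radius from which he can cover neither end of the chord ahead of her.

\begin{proposition}
\label{prop:lady}
Let $n\ge2$ and $\delta>0$.
From every initial state, $L$ guarantees $\delta-\varepsilon$ for every $\varepsilon>0$.
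\end{proposition}
\begin{proof}
Fix $0<\eta<\min\{\delta,R\}$ and put $d=\delta-\eta$.
$L$ first swims to the radius $r_0=(R-\eta)c$, which is less than $1$ by Lemma~\ref{lem:parameters}.
There she circles with a constant angular speed $w>1$ such that $wr_0\le1$.
(For $n=2$ she stays at the center, and $\theta$ is only a reference direction.)
The difference $\theta-\theta_1$ increases at a rate between $w-1$ and $w+1$.
By observing at intervals of $\eta/(w+1)$, she therefore finds a moment at which it is within $\eta$ of a multiple of $2\pi$.
Take this moment as $t=0$ and her angle as $\theta=0$.

She now visits \emph{checkpoints} at the radius $R-\eta$.
A Man \emph{blocks} a checkpoint if his angular distance from it is less than $d$ when she arrives.
From an unblocked checkpoint she swims radially to the shore and obtains $J\ge\delta-2\eta$.
It suffices to show that she reaches one.

She can reach either of the checkpoints at the angles $\pm\gamma$ at time $h$.
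A Man who blocks the one at $+\gamma$ must start, modulo $2\pi$, in
\begin{equation*}
(\gamma-h-d,\ \gamma+h+d)=(\eta,\ 2\gamma-\eta).
\end{equation*}
If nobody starts there, she goes to this checkpoint.
Otherwise some Man starts there.
He is not $M_1$, so call him $M_2$.

In that case she swims clockwise along successive chords, reaching the angle $-(2j-1)\gamma$ at time $(2j-1)h$ for $j=1,\dots,n-1$.
Suppose that $M_i$ blocks the $j$th of these checkpoints.
After adding a constant multiple of $2\pi$ to $\theta_i$, we have
\begin{equation}
\label{eq:block}
\bigl|\theta_i\bigl((2j-1)h\bigr)+(2j-1)\gamma\bigr|<d .
\end{equation}
By~\eqref{eq:dynamics} and~\eqref{eq:identities}, it follows that
\begin{equation*}
\theta_i(0)\in\bigl(-(2n-3)(\gamma+h)-d,\ -\delta+d\bigr)=(2\gamma+\eta-2\pi,\ -\eta).
\end{equation*}
Neither $M_1$ nor $M_2$ starts in this interval modulo $2\pi$.
The interval is also shorter than $2\pi$, so the multiple of $2\pi$ added to $\theta_i$ does not depend on $j$.
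If~\eqref{eq:block} held for two indices $j<k$, then $M_i$ would travel more than $2(k-j)\gamma-2d$ in the time $2(k-j)h$.
This is impossible because $d<\gamma-h$.
Hence only $n-2$ Men can block any of the $n-1$ checkpoints, and each blocks at most one.
\end{proof}

\subsection{The Men's Strategy}
\label{sec:men}

\subsubsection{Rotating Sectors}

Divide the shore into $n$ equal sectors, one for each Man, and let the sectors rotate together in response to $L$'s motion.
A \emph{rotation rate} is a bounded Borel function $F(x,v)$, defined for $x$ in the lake and $|v|\le1$, such that
\begin{equation*}
F(x,-v)=-F(x,v).
\end{equation*}
For a path $\xi:[0,T]\to\mathbb{R}^2$, let
\begin{equation*}
\Phi[\xi]=\int_0^T F(\xi,\dot\xi)\,\mathrm{d}t .
\end{equation*}
This is the clockwise angle through which the sectors turn while $L$ swims along $\xi$.
It is additive under concatenation of paths and changes sign when a path is reversed.
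We call $F$ \emph{symmetric} if $\Phi$ also changes sign when a path is reflected in any diameter.

\begin{proposition}
\label{prop:sectors}
Let $d\ge0$ and let $F$ be a rotation rate.
Suppose that, for all real $\sigma,\sigma'$, every path $\xi$ of duration $T$ from $\Gamma(\sigma)$ to $\Gamma(\sigma')$ satisfies
\begin{equation}
\label{eq:key}
\sigma'-\sigma>T+2d\quad\Longrightarrow\quad \sigma'-\sigma+\Phi[\xi]>\frac{2\pi}{n}.
\end{equation}
Then, for every initial position of $L$, there are initial positions from which the Men guarantee $d$.
If $F$ is symmetric and $L$ starts at the center, any equally spaced positions will do.
\end{proposition}
\begin{proof}
Let $\varphi(t)=\Phi[x|_{[0,t]}]$ and $S_i=[(2i-1)\pi/n,\ (2i+1)\pi/n]$.
Let $\mathcal{E}_i(t)$ be the set of pairs $(\sigma,T)$ for which there is a path $\xi$ of duration $T\ge0$ from $x(t)$ to $\Gamma(\sigma)$ with
\begin{equation*}
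\sigma+\varphi(t)+\Phi[\xi]\in S_i .
\end{equation*}
These are the possible future landings for which $M_i$ is responsible.
Define
\begin{equation*}
a_i(t)=\sup_{\mathcal{E}_i(t)}(\sigma-T-d),\qquad b_i(t)=\inf_{\mathcal{E}_i(t)}(\sigma+T+d).
\end{equation*}

First, $a_i\le b_i$.
Indeed, let $(\sigma,T),(\sigma',T')\in\mathcal{E}_i(t)$ be realized by $\xi$ and $\xi'$.
The reverse of $\xi$, followed by $\xi'$, is a path of duration $T+T'$ from $\Gamma(\sigma)$ to $\Gamma(\sigma')$.
Since $S_i$ has length $2\pi/n$, we have $\sigma'-\sigma+\Phi[\xi']-\Phi[\xi]\le2\pi/n$.
Thus~\eqref{eq:key} gives $\sigma'-T'-d\le\sigma+T+d$.

Second, $(\sigma,T)\in\mathcal{E}_i(t)$ implies $(\sigma,T+|t-t'|)\in\mathcal{E}_i(t')$.
To see this, prefix $\xi$ with $L$'s actual trajectory from time $t'$ to time $t$, traversed backward if $t'>t$.
In either case the prefix has $\Phi=\varphi(t)-\varphi(t')$.
Hence either $a_i$ and $b_i$ are finite and $1$-Lipschitz, or $\mathcal{E}_i$ is always empty and $a_i\equiv-\infty$, $b_i\equiv+\infty$.

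Choose any real $\theta_i(0)$ with $a_i(0)\le\theta_i(0)\le b_i(0)$, and let $M_i$ move according to
\begin{equation}
\label{eq:strategy}
\theta_i(t)=\max\bigl\{a_i(t),\ \min\{\theta_i(0),\ b_i(t)\}\bigr\}.
\end{equation}
This motion is $1$-Lipschitz, stays in $[a_i(t),b_i(t)]$, and depends on $L$'s history only through $x(t)$ and $\varphi(t)$.
The sets $S_1,\dots,S_n$ cover an interval of length $2\pi$.
So when $L$ lands, $x(t_f)=\Gamma(\sigma)$ with $\sigma+\varphi(t_f)\in S_i$ for some $\sigma$ and $i$.
Then $(\sigma,0)\in\mathcal{E}_i(t_f)$, and therefore $|\theta_i(t_f)-\sigma|\le d$.

Lastly, suppose that $F$ is symmetric and $x(0)=0$.
Reflection in the diameter at the angle $2\pi i/n$ shows that $\mathcal{E}_i(0)$ is invariant under $\sigma\mapsto4\pi i/n-\sigma$.
Hence $a_i(0)\le2\pi i/n\le b_i(0)$.
The origin of the angles may be chosen freely, which proves the last assertion.
\end{proof}

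The choice $F=0$ gives each Man a fixed arc.

\begin{lemma}
\label{lem:fixed}
Condition~\eqref{eq:key} holds with $F=0$ and $d=\max\{0,\ \frac{\pi}{n}-R\sin\frac{\pi}{n}\}$.
\end{lemma}
\begin{proof}
Let $\sigma'-\sigma=2u$ with $0<u\le\pi/n$.
Then $T\ge2R\sin u$.
The function $u-R\sin u$ is convex on $[0,\pi/n]$, so it is at most $d$ there.
Thus $\sigma'-\sigma\le T+2d$.
\end{proof}

For $n=2$ this matches Proposition~\ref{prop:lady}.
For larger $n$ it does not, and a nonzero rotation rate is needed.

\subsubsection{Construction of the Rotation Rate}

Throughout the rest of Section~\ref{sec:men}, assume that $\delta\ge0$.
Condition~\eqref{eq:key} will be verified with multipliers that depend on how close the path comes to the center.
For $0<p<1$ and $r\ge p$, define
\begin{equation*}
m_p=\frac{2p}{1-p},\qquad y_p(r)=(2+m_p)\min\Bigl\{\sqrt{1-p^2/r^2},\ s\Bigr\}.
\end{equation*}
Note that $m_p$ increases with $p$ and that $m_p=(2+m_p)p$.
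Also put
\begin{equation*}
m_*=\frac{2h}{\pi},\qquad p_*=\frac{h}{\pi+h},
\end{equation*}
so that $m_{p_*}=m_*$ and $p_*<\min\{1,R\}$.

\begin{lemma}
\label{lem:integral}
If $0<p<1$ and $p\le R$, then $\int_p^R y_p(r)\,\mathrm{d}r\ge2h-m_p\delta$.
\end{lemma}
\begin{proof}
The right side equals $(2+m_p)(Rs-p\gamma)$.
For $0\le\alpha<\pi/2$ we have
\begin{equation*}
\int_p^{p/\cos\alpha}\sqrt{1-p^2/r^2}\,\mathrm{d}r=p(\tan\alpha-\alpha).
\end{equation*}
If $p\le Rc$, the integral of $y_p/(2+m_p)$ is therefore $p(\tan\gamma-\gamma)+(R-p/c)s=Rs-p\gamma$.
Otherwise $p=R\cos\alpha$ with $0\le\alpha<\gamma$, and that integral is $R\sin\alpha-p\alpha$.
This is the maximum of the concave function $u\mapsto R\sin u-pu$ on $[0,\pi/2]$, so it is at least $Rs-p\gamma$.
\end{proof}

Paths which come near the center need separate treatment.
For these we will choose a radius $p_1$ with $p_*\le p_1<\min\{1,R\}$ and a bounded Borel function $y_*\ge0$ on $[p_1,R]$ such that
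\begin{equation}
\label{eq:center}
\int_{p_1}^R y_*(r)\,\mathrm{d}r\ge2h-m_*\delta .
\end{equation}
Given this choice, collect the multipliers in use at the radius $r\in[p_1,R]$ in the set
\begin{equation*}
\mathcal{K}(r)=\bigl\{(0,0),\ (m_*,y_*(r))\bigr\}\cup\bigl\{(m_p,y_p(r)) \mid p_1\le p\le r,\ p<1\bigr\}.
\end{equation*}
Two pairs $(m,y)$ and $(m',y')$ of nonnegative numbers are called \emph{compatible} at $r$ if
\begin{equation}
\label{eq:compatible}
\sqrt{\frac{(m-m')^2}{r^2}+(y+y')^2}\le2+m+m' .
\end{equation}
The choice $(p_1,y_*)$ is \emph{admissible} if~\eqref{eq:center} holds and, for every $r\in[p_1,R]$, any two members of $\mathcal{K}(r)$, equal or not, are compatible at $r$.

\begin{lemma}
\label{lem:rate}
If there is an admissible choice, then there is a symmetric rotation rate satisfying~\eqref{eq:key} with $d=\delta$.
\end{lemma}
\begin{proof}
For $r<p_1$ set $F=0$ and $y_*(r)=0$.
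For $r\ge p_1$, let $\dot r$ and $\dot\theta$ be the rates corresponding to the velocity $v$, and set
\begin{align}
g(x,v)&=\sup_{(m,y)\in\mathcal{K}(r)}\bigl[(m-m_*)\dot\theta+y|\dot r|-(1+m)\bigr],\nonumber\\
F(x,v)&=\frac{g(x,v)-g(x,-v)}{2(1+m_*)}. \label{eq:F}
\end{align}
By~\eqref{eq:dynamics}, \eqref{eq:compatible}, and the Cauchy--Schwarz inequality, any two members of $\mathcal{K}(r)$ satisfy
\begin{equation*}
(m-m')\dot\theta+(y+y')|\dot r|\le2+m+m'.
\end{equation*}
Thus $g(x,v)+g(x,-v)\le0$.
The pair $(m_*,y_*(r))$ shows that $g\ge-(1+m_*)$, so $g$ is bounded.
It is Borel because, by continuity in $p$, only $p_1$ and rational values of $p$ are needed in the supremum.
Clearly $F$ is odd in $v$.
A reflection changes the sign of $\dot\theta$ and preserves $r$ and $|\dot r|$, so $F$ is symmetric.
Moreover $(1+m_*)F\ge g$, that is,
\begin{equation}
\label{eq:calibration}
(1+m_*)F(x,v)\ge(m-m_*)\dot\theta+y|\dot r|-(1+m)\qquad\text{for all }(m,y)\in\mathcal{K}(r).
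\end{equation}
For $(m,y)=(m_*,y_*(r))$ the term in $\dot\theta$ is absent, and the inequality also holds for $r<p_1$.

Now consider a path $\xi$ as in~\eqref{eq:key}, with $\Delta=\sigma'-\sigma>T+2\delta$.
Let $\rho$ be its least distance from the center.
If $\rho\ge p_1$, its net change of angle is $\Delta-2\pi j$ for some integer $j$.
Suppose that~\eqref{eq:calibration} applies along the whole path with a constant $m$ and a function $y(r)\ge0$.
The radius goes from $R$ to $\rho$ and back, so integration gives
\begin{equation*}
(1+m_*)\Phi[\xi]\ge(m-m_*)(\Delta-2\pi j)+2\int_\rho^R y\,\mathrm{d}r-(1+m)T .
\end{equation*}
Substituting $T<\Delta-2\delta$ yields
\begin{equation*}
\frac{1+m_*}{2}\bigl(\Delta+\Phi[\xi]\bigr)>\pi(m_*-m)j+(1+m)\delta+\int_\rho^R y\,\mathrm{d}r .
\end{equation*}
By~\eqref{eq:identities}, $(1+m_*)\pi/n=\gamma+h=\delta+2h$.
It is therefore enough to choose $m$ and $y$ so that
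\begin{equation}
\label{eq:need}
\pi(m_*-m)j+m\delta+\int_\rho^R y\,\mathrm{d}r\ge2h .
\end{equation}
There are three cases.
\begin{enumerate}
\item If $\rho<p_1$, take $(m_*,y_*)$. The term in $j$ is absent, and~\eqref{eq:need} is~\eqref{eq:center}.
\item If $\rho\ge p_1$ and $j\ge1$, take $(0,0)$. The left side of~\eqref{eq:need} is then $2hj$.
\item If $\rho\ge p_1$ and $j\le0$, the net change of angle is at least $\Delta>T$. Since $|\dot\theta|\le1/\rho$, this forces $\rho<1$. Take $(m_\rho,y_\rho)$. The first term of~\eqref{eq:need} is nonnegative because $m_\rho\ge m_*$, and Lemma~\ref{lem:integral} gives the rest.\qedhere
\end{enumerate}
\end{proof}

\subsubsection{Verification of Compatibility}

Fix $r\in[p_1,R]$.
A member $(m_p,y_p(r))$ of $\mathcal{K}(r)$ with $p\ge rc$ will be called a \emph{tangent pair}.
For such a pair, write $p=r\cos\alpha$ with $0\le\alpha\le\gamma$, and $N=2+m_p=2/(1-p)$.
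Then
\begin{equation}
\label{eq:tangent}
m_p/r=N\cos\alpha,\qquad y_p(r)=N\sin\alpha .
\end{equation}
If $p_1<rc$, there are also members with $p<rc$.
They lie on the line $y=(2+m)s$, between the pair
\begin{equation*}
Z=\bigl(m_{p_1},\ (2+m_{p_1})s\bigr)
\end{equation*}
and the tangent pair with $p=rc$, which exists because $rc\le Rc<1$.
Condition~\eqref{eq:compatible} is convex in each of its two pairs.
Thus it only needs to be checked among $(0,0)$, $(m_*,y_*(r))$, the tangent pairs, and, when $p_1<rc$, the pair $Z$.

\begin{lemma}
\label{lem:compatible}
Suppose that $s\le1/2$. Then the following hold.
\begin{enumerate}
\item[(a)] The pair $(0,0)$ is compatible with itself and with every $(m_p,y_p(r))$. Any two tangent pairs are compatible, and $Z$ is compatible with itself.
\item[(b)] A pair $(m,y)$ is compatible with every tangent pair if $W\ge0$, where
\begin{equation}
\label{eq:W}
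W=4m+\frac{4mc}{r}-4ys-(1-rc)Q,\qquad Q=\max\Bigl\{\frac{m^2}{r^2}-m^2+y^2,\ 0\Bigr\}.
\end{equation}
\item[(c)] If $p_1<rc$, $(m,y)=Z$, and $m\le2$, then
\begin{equation}
\label{eq:Wbound}
W\ge4m+(2+m)mc^2+2cy\sqrt{m(2-m)}-4ys-y^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $m_p=(2+m_p)p$, we have $m_p^2/r^2+y_p(r)^2\le(2+m_p)^2$, which gives the first claim.
For two tangent pairs, \eqref{eq:tangent} turns~\eqref{eq:compatible} into
\begin{equation*}
N^2+N'^2-2NN'\cos(\alpha+\alpha')\le(N+N'-2)^2 .
\end{equation*}
This is equivalent to $NN'\sin^2\frac{\alpha+\alpha'}{2}\le(N-1)(N'-1)$, and hence to
\begin{equation*}
4\sin^2\frac{\alpha+\alpha'}{2}\le(1+p)(1+p').
\end{equation*}
The left side is at most $4s^2\le1$.
A pair is compatible with itself when $y\le1+m$, which holds for $y=(2+m)s$.

(b) By~\eqref{eq:tangent}, compatibility with a tangent pair means that
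\begin{equation*}
(N\cos\alpha-m/r)^2+(N\sin\alpha+y)^2\le(N+m)^2 .
\end{equation*}
After expanding and using $N=2/(1-r\cos\alpha)$, this becomes
\begin{equation*}
(1-r\cos\alpha)\Bigl(\frac{m^2}{r^2}-m^2+y^2\Bigr)\le4m+\frac{4m\cos\alpha}{r}-4y\sin\alpha .
\end{equation*}
Since $0<1-r\cos\alpha\le1-rc$, the left side is at most $(1-rc)Q$.
The right side is at least $4m+4mc/r-4ys$.

(c) The assumption $p_1<rc$ says that $m/r<(2+m)c$.
Thus $Q\le(2+m)mc/r+y^2$, and
\begin{equation*}
W\ge4m+(2+m)mc^2+c\Bigl(\frac{m(2-m)}{r}+ry^2\Bigr)-4ys-y^2 .
\end{equation*}
The arithmetic--geometric mean inequality now gives~\eqref{eq:Wbound}.
\end{proof}

\begin{lemma}
\label{lem:large}
Suppose that $n\ge5$ and $\mu_n\le\mu\le1$, or that $n\ge16$ and $\mu\ge\mu_n$.
Then the choice $p_1=p_*$, $y_*=y_{p_*}$ is admissible.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:integral} gives~\eqref{eq:center}.
The pair $(m_*,y_*(r))$ is a tangent pair when $p_*\ge rc$, and it equals $Z$ otherwise.
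By Lemma~\ref{lem:compatible}, it remains to show that $s\le1/2$, and that $W\ge0$ when $m=m_*$, $y=(2+m)s$, and $p_*<rc$.

First let $n\ge5$ and $R\ge1$.
Then $s\le h\le\gamma$, and~\eqref{eq:gamma} gives $8h\le\pi$.
Hence $s<0.4$, $c^2>0.84$, and $2s/\pi\le m\le1/4$.
Inserting these bounds in~\eqref{eq:Wbound} gives
\begin{equation*}
W\ge s\bigl(3.6+3.7\sqrt{s}-14.1\,s\bigr).
\end{equation*}
The bracket is concave in $s$ and positive at $s=0$ and at $s=0.4$.
Thus $W>0$.

Now let $n\ge16$.
Then $\gamma\le\pi/16$, so $s<\tan\gamma<0.2$ and $m\le2\gamma/\pi\le1/8$.
Put $z=m/r$ and $z_0=m/R=2s/\pi$.
We have $z_0\le z<(2+m)c\le4c-z_0$, and therefore $z(4c-z)\ge z_0(4c-z_0)$.
Also
\begin{equation*}
4ys+y^2=(12+8m+m^2)s^2\le12s^2+4m .
\end{equation*}
Using $(1-rc)Q\le z^2+y^2$ in~\eqref{eq:W}, we obtain
\begin{equation*}
W\ge z_0(4c-z_0)-12s^2=sc\Bigl(\frac{8}{\pi}-\Bigl(12+\frac{4}{\pi^2}\Bigr)\tan\gamma\Bigr)>0 .\qedhere
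\end{equation*}
\end{proof}

For four Men, some of the weight of $y_*$ is moved away from the shore.

\begin{lemma}
\label{lem:four}
Let $n=4$ and $\mu=\mu_4=3/\pi$.
Then the following choice is admissible:
\begin{equation*}
p_1=\frac{3}{17},\qquad
y_*(r)=\begin{cases}
4/3 & \text{if } 3/17\le r\le0.4,\\
1.2 & \text{if } 0.4<r\le0.65,\\
1.14 & \text{if } 0.65<r\le\pi/3 .
\end{cases}
\end{equation*}
\end{lemma}
\begin{proof}
Here $R=\pi/3$, $\gamma=h=\pi/6$, $\delta=0$, $s=1/2$, $m_*=1/3$, $p_*=1/7$, and $Z=(3/7,\,17/14)$.
The integral of $y_*$ exceeds $1.05$, which exceeds $2h=\pi/3$.
Thus~\eqref{eq:center} holds.
For $Z$, the right side of~\eqref{eq:Wbound} exceeds $0.3$.
By Lemma~\ref{lem:compatible}, only the conditions involving $C=(1/3,\,y_*(r))$ remain.

The pair $C$ is compatible with itself because $y_*\le4/3$.
It is compatible with $(0,0)$ and with $Z$ because $r\ge3/17$ and
\begin{equation*}
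\Bigl(\frac{17}{9}\Bigr)^2+\Bigl(\frac43\Bigr)^2<\Bigl(\frac73\Bigr)^2,\qquad
\Bigl(\frac{34}{63}\Bigr)^2+\Bigl(\frac{107}{42}\Bigr)^2<\Bigl(\frac{58}{21}\Bigr)^2 .
\end{equation*}

For the tangent pairs we show that $W\ge0$ with $m=1/3$ and $y=y_*(r)$.
If $r>0.65$, then $Q\le1.46$, and
\begin{equation*}
W\ge\frac43-2.28-1.46+\frac{\sqrt3}{2}\Bigl(\frac{4}{3r}+1.46\,r\Bigr)\ge\frac43-3.74+2\sqrt{1.46}>0 .
\end{equation*}
For $r\le0.65$, fix $y\in\{4/3,\ 1.2\}$ and regard $W$ as a function of $r>0$.
Then
\begin{equation*}
r^3W'(r)=c(y^2-m^2)r^3-c(4m+m^2)r+2m^2 .
\end{equation*}
The right side is convex for $r\ge0$, positive at $r=0$, and negative at $r=0.65$.
So $W$ first increases and then decreases on $(0,0.65]$, and it suffices to check the endpoints of each interval.
For $y=4/3$ we have $W(3/17)>0.7$ and $W(0.4)>0.01$.
For $y=1.2$ we have $W(0.4)>0.4$ and $W(0.65)>0.01$.
\end{proof}

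\subsection{Full Solution}
\label{sec:full}

The two strategies can now be combined.

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $\mu>0$.
With $\gamma$ given by~\eqref{eq:gamma}, put
\begin{equation*}
V_n(\mu)=\max\Bigl\{0,\ \gamma-\frac{\sin\gamma}{\mu}\Bigr\}.
\end{equation*}
\begin{enumerate}
\item[(a)] From every initial state, $L$ guarantees $V_n(\mu)-\varepsilon$ for every $\varepsilon>0$.
\item[(b)] Suppose that one of the following holds:
\begin{equation*}
n=2;\qquad n=4\text{ and }\mu\le\mu_4;\qquad n\ge5\text{ and }\mu\le1;\qquad n\ge16 .
\end{equation*}
Then, for every initial position of $L$, there are initial positions of the Men at which the game has Value $V_n(\mu)$.
In particular, this is the Value when $L$ starts at the center and the Men are equally spaced.
\item[(c)] For $n=2$ and every $n\ge4$, $L$ can guarantee a positive separation from every initial state if and only if
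\begin{equation*}
\mu>\mu_n=\frac{2n-2}{\pi}\,\sin\frac{\pi}{2n-2}.
\end{equation*}
The same condition is necessary and sufficient when she starts at the center and the Men are equally spaced.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{prop:lady} when $V_n(\mu)>0$, and it is trivial otherwise.

For (b) it remains to show that the Men guarantee $V_n(\mu)$.
If $\mu\ge\mu_n$, apply Proposition~\ref{prop:sectors} with $d=\delta$.
A symmetric rotation rate satisfying~\eqref{eq:key} is supplied by Lemma~\ref{lem:fixed} for $n=2$, and by Lemmas~\ref{lem:rate}, \ref{lem:large}, and~\ref{lem:four} in the other cases.
If $\mu<\mu_n$, the Men use their strategy for the speed ratio $\mu_n$.
It guarantees $0$ against every motion of that speed or less.

Part (c) follows from (a), (b), and Lemma~\ref{lem:parameters}, since $\mu_n<1$.
\end{proof}

\begin{remark}
Some critical speeds are $\mu_2\approx0.6366$, $\mu_4\approx0.9549$, $\mu_5\approx0.9745$, and $\mu_6\approx0.9836$.
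For three Men, Lemma~\ref{lem:fixed} and Proposition~\ref{prop:lady} place the critical speed between $3\sqrt3/(2\pi)\approx0.8270$ and $\mu_3=2\sqrt2/\pi\approx0.9003$.
For $\mu_3<\mu<1$, the least number of suitably placed Men who can contain $L$ is exactly
\begin{equation*}
1+\Bigl\lceil\frac{\pi}{2\beta}\Bigr\rceil,\qquad\text{where}\quad\frac{\sin\beta}{\beta}=\mu,\quad 0<\beta<\frac{\pi}{4}.
\end{equation*}
This number is asymptotic to $\pi/\sqrt{24(1-\mu)}$ as $\mu\to1$.
\end{remark}

\begin{remark}
Suppose that each of $k\ge2$ Men must cover every landing in his own fixed arc of length $2\pi/k$.
By Lemma~\ref{lem:fixed} this is possible when $\mu\le\frac{k}{\pi}\sin\frac{\pi}{k}$.
It is impossible at higher speeds, because one Man cannot cover both ends of his arc when $L$ is at the midpoint of its chord.
Comparison with~\eqref{eq:mun} shows that, for $n=2$ and $n\ge4$, it takes $2n-2$ Men on fixed arcs to do the work of $n$ who cooperate.
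\end{remark}

\section{Lakes of General Shape}
\label{sec:general}

The proof of the first assertion of Proposition~\ref{prop:sectors} does not use the shape of the lake.
When $L$ is faster than the Men, it leads to an asymptotic law which depends only on the length of the shore.
In this section the Men run along the shore, and separation is measured along it.
Part (a) below is a one-dimensional count of the kind made in~\cite{otte}.
Part (b) shows that, to leading order, the interior of the lake gives $L$ nothing more.

\begin{theorem}
\label{thm:general}
Let the lake be bounded by a regular $C^2$ simple closed curve of length $2\pi$, and fix $\mu>1$.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and every initial state, $L$ guarantees every separation less than $\dfrac{\pi(\mu-1)}{n(\mu+1)-2}$.
\item[(b)] For every $\varepsilon>0$, all sufficiently large $n$, and every initial position of $L$, there are initial positions from which the Men guarantee $(1+\varepsilon)\dfrac{\pi(\mu-1)}{n(\mu+1)}$.
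\end{enumerate}
\end{theorem}
\begin{proof}
Scale the lake by $R=1/\mu<1$.
Then $L$ has unit speed, and the shore is a $2\pi$-periodic curve $\Gamma(\sigma)$ with $|\Gamma'|=R$.
The Men's speed and the separation are measured in $\sigma$.

(a) For small $\eta$, let $\Gamma_\eta(\sigma)$ be the point at distance $\eta$ from $\Gamma(\sigma)$ along the inward normal.
This curve lies in the open lake, and $|\Gamma_\eta'|\le R_\eta$ for some $R_\eta<1$ with $R_\eta\to R$ as $\eta\to0$.
Put
\begin{equation*}
\gamma=\frac{\pi}{n+(n-2)R_\eta},\qquad h=R_\eta\gamma,\qquad \delta=\gamma-h .
\end{equation*}
These numbers satisfy~\eqref{eq:identities}.
Along $\Gamma_\eta$, $L$ can change $\sigma$ at the rate $1/R_\eta>1$.
She can therefore line up with $M_1$, advance by $\pm\gamma$ in each time $h$, and reach the shore in time $\eta$.
These are the only abilities used in the proof of Proposition~\ref{prop:lady}, so she guarantees $\delta-2\eta$.
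Letting $\eta\to0$ gives (a).

(b) Put $d=(1+\varepsilon)\frac{\pi}{n}\frac{1-R}{1+R}$, and choose $\kappa\in(0,1)$ with $(1+\varepsilon)(1+\kappa R)>1+R$.
Extend the unit tangent of the shore to a continuous vector field $\tau$ on the lake with $|\tau|\le1$.
Set $F(x,v)=\kappa\,\tau(x)\cdot v$.
Consider a path $\xi$ as in~\eqref{eq:key}, with $\Delta=\sigma'-\sigma>T+2d$.

If $(1-\kappa)\Delta\ge2\pi/n$, then $\Delta+\Phi[\xi]\ge\Delta-\kappa T>2\pi/n$.
Otherwise $T<\Delta=O(1/n)$.
Uniform continuity of $\tau$ and $\Gamma'$ then gives, uniformly over such paths as $n\to\infty$,
\begin{align*}
\Phi[\xi]&=\kappa\,\tau(\Gamma(\sigma))\cdot\bigl(\Gamma(\sigma')-\Gamma(\sigma)\bigr)+o(1)\,T=(\kappa R+o(1))\Delta,\\
T&\ge|\Gamma(\sigma')-\Gamma(\sigma)|=(R+o(1))\Delta .
\end{align*}
The second line shows that $2d<(1-R+o(1))\Delta$.
Hence, for large $n$,
\begin{equation*}
\Delta+\Phi[\xi]\ge\Bigl(\frac{1+\kappa R}{1-R}+o(1)\Bigr)2d>\frac{2\pi}{n}.
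\end{equation*}
Thus~\eqref{eq:key} holds, and Proposition~\ref{prop:sectors} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper has determined the critical speed of the Lady in the Lake scenario against two Men and against any number from four upward.
It has also given the terminal separation against optimally placed Men, for $n\ge5$ when $L$ is no faster than they are, and for $n=2$ and $n\ge16$ at all speeds.
The Men's strategy needs only $L$'s position and one stored angle, however large the team.
The same construction gives the leading term of the separation for a faster Lady against many Men in any lake bounded by a smooth simple closed curve.

The matching guarantee for the Men has not been proved for $n=3$ beyond the range of fixed arcs, for $n=4$ above the critical speed, or for $5\le n\le15$ with $\mu>1$.
The most natural remaining question is whether three Men can contain $L$ at the speed ratio $2\sqrt2/\pi$.

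\begin{thebibliography}{99}

\bibitem{gardner}
M. Gardner, \emph{Mathematical Carnival}. New York: Knopf, 1975.

\bibitem{abel}
Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku, and J. Lynch, ``Escaping a polygon,'' arXiv:2007.08965, 2020.

\bibitem{breakwell}
J. V. Breakwell, ``Zero-sum differential games with terminal payoff,'' in \emph{Lecture Notes in Control and Information Sciences}, vol.~3. Springer, 1977, pp.~70--95.

\bibitem{basar}
T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}. Academic Press, 1982.

\bibitem{vonmoll}
A. Von Moll and M. Pachter, ``Complete solution of the Lady in the Lake scenario,'' arXiv:2401.14994, 2024.

\bibitem{yan}
R. Yan, Z. Shi, and Y. Zhong, ``Escape-avoid games with multiple defenders along a fixed circular orbit,'' in \emph{13th IEEE International Conference on Control \& Automation}, 2017.

\bibitem{mora}
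B. Mora, A. Von Moll, I. Weintraub, D. Casbeer, and A. Chakravarthy, ``Escape from an orbiting pursuer with a nonzero capture radius,'' arXiv:2310.01203, 2023.

\bibitem{shishika}
D. Shishika and V. Kumar, ``Local-game decomposition for multiplayer perimeter-defense problem,'' in \emph{IEEE Conference on Decision and Control}, 2018.

\bibitem{circular}
A. Von Moll, M. Pachter, D. Shishika, and Z. Fuchs, ``Circular target defense differential games,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, 2023.

\bibitem{otte}
M. Otte and R. Gro\ss, ``Multi-defender single-attacker perimeter defense game on a cylinder: Special case in which the attacker starts at the boundary,'' arXiv:2602.11977, 2026.

\bibitem{mcshane}
E. J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, pp.~837--842, 1934.

\end{thebibliography}

\end{document}
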